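# The Boundary Penalty Does Not Survive Infinite Width: Divergence of Random Feature PINNs for the $p$-Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Luo showed that, at each fixed width, the boundary penalty alone makes the loss of a random feature physics-informed neural network (PINN) coercive. We ask how much of this control remains as the width grows. For their first nonlinear model operator, the $p$-Laplacian with $p>2$, none remains. On any Lipschitz domain, every continuous solution of the equation, whatever its boundary values, is a limit of networks whose loss tends to zero. The same holds for every $L^r$ boundary penalty with $r<\infty$. The failure also affects the minimizers. With Gaussian $\tanh$ features, vanishing weight decay and zero boundary data, the global minimizers are almost surely unbounded in every interior ball for a generic continuous source term, although the problem is well posed and their loss tends to zero.

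## 1 Introduction

PINNs [1] replace a boundary value problem by the minimization of a residual plus a boundary penalty. A convergence theory for them must show that training settles at each width, and that the result approaches the solution as the width grows.

Zhao and Luo [2] treat the first task for random feature models. If the boundary has a flat piece, the $\tanh$ features are almost surely linearly independent on it. The boundary penalty then bounds all trainable coefficients, whatever the differential operator, and the Łojasiewicz inequality gives convergence to a critical point. The coercivity constant depends on the width, which raises a question: *does the boundary penalty still constrain the network in the limit of large width?*

For the Laplacian it does, since the loss controls the $H^{1/2}$ error on smooth domains [3, 4]. For the $p$-Laplacian, the available convergence theorems use the stronger boundary norm $W^{1-1/p,p}$ [5, 6]. The linear case suggests that the usual $L^2$ penalty should give convergence in some weaker norm. We show that it gives no convergence at all. Our contributions are the following.

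(i) In any Lipschitz domain and any dimension, boundary data arbitrarily $L^2$-close to a prescribed function can produce a solution arbitrarily close, inside the domain, to any other solution (Proposition 1).

(ii) The infinite-width relaxation of the PINN loss is the interior residual alone. The boundary data and the penalty weight disappear from it (Theorem 2).

(iii) For fixed boundary data and a generic continuous source, global minimizers of the loss with weight decay blow up in every ball. So do all networks whose objective is within a constant factor of the minimum (Theorem 3).

Section 2 discusses earlier work. Section 3 gives the setting and the supporting PDE results, and Section 4 proves the results on networks. Section 5 states their limitations. The longer proofs are in the appendices.

## 2 Related works

**Error analysis of PINNs.** Besides [3–6], Doumèche, Biau and Boyer [7] prove risk consistency for ridge-regularized PINNs, and Sirignano, Spiliopoulos and Cohen [8] prove global convergence of wide-network training for semilinear equations. Wang, Li, He and Wang [9] show that a small $L^2$ loss need not control the error for high-dimensional Hamilton–Jacobi–Bellman equations. There a large finite exponent restores stability. Here no finite boundary exponent does, and the failure reaches the exact minimizers.

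**Coercivity in parameter space.** Zuazua [10] and Fernández [11] study minimizing sequences whose parameters escape to infinity while the represented functions converge. In our setting each finite-width problem is coercive, and it is the functions that diverge.

**Boundary behavior of $p$-harmonic functions.** Our starting point is Wolff's periodic solution [12], which he used to disprove the Fatou theorem in the half-plane. Llorente, Manfredi and Wu [13] used it to show that $p$-harmonic measure is not additive on null sets. Akman, Lewis and Vogel [14] extended these results to the disc and to complements of affine subspaces. The idea of stacking modulated copies of Wolff's solution at separated scales comes from those papers. We implement it in Lipschitz domains by a blow-up argument of the kind used in boundary homogenization [15]. A different approximation question, the Runge property, is studied in [16].

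## 3 Mathematical setup and general supporting results

### 3.1 Problem setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $p>2$. Write
$$\Delta_pu=\operatorname{div}(|\nabla u|^{p-2}\nabla u)=\mathsf A(\nabla u):D^2u,\qquad \mathsf A(\xi)=|\xi|^{p-2}I+(p-2)|\xi|^{p-4}\xi\otimes\xi .$$
The matrix $\mathsf A$ is continuous and homogeneous of degree $p-2$. As in [2], we consider
$$\mathcal Lu:=-\Delta_pu+qu+h(u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .$$
Here $q\in L^\infty(\Omega)$, $h$ is continuous, $f\in L^2(\Omega)$ and $g\in L^2(\partial\Omega)$. For a fixed $\lambda>0$, the PINN loss is
$$\mathcal J(u;f)=\|\mathcal Lu-f\|_{L^2(\Omega)}^2+\lambda\|u-g\|_{L^2(\partial\Omega)}^2 .$$

### 3.2 General results for the $p$-Laplace equation

We use three standard facts.

**(F1)** For $F\in L^\infty(\Omega)$ and $\varphi\in C(\partial\Omega)$, the problem $-\Delta_pu=F$, $u|_{\partial\Omega}=\varphi$, has a unique solution $H_F\varphi\in C(\overline\Omega)\cap W^{1,p}_{\rm loc}(\Omega)$. It is bounded by $\|\varphi\|_\infty+C\|F\|_\infty^{1/(p-1)}$. On any bounded open set, two continuous solutions with the same $F$ differ by at most their maximal difference on the boundary [17].

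**(F2)** Solutions with uniformly bounded $u$ and $F$ satisfy uniform interior $C^{1,\alpha}$ estimates. These also hold, uniformly in $\varepsilon\le1$, when $|\nabla u|^2$ is replaced by $\varepsilon^2+|\nabla u|^2$ in the coefficient [18]. If the domains are uniformly Lipschitz and the boundary values are equicontinuous, the solutions are equicontinuous up to the boundary [17]. These estimates are local.

**(F3)** If $u$ is smooth on a ball $2B$, then
$$\big\||\nabla u|^{p-2}\nabla u\big\|_{H^1(B)}\le C_B\big(\|\Delta_pu\|_{L^2(2B)}+\|u\|_{L^p(2B)}^{p-1}\big).$$
This is the local estimate of Cianchi and Maz'ya [19] combined with Caccioppoli's inequality.

The next result has no analogue for $p=2$.

**Theorem 1** (Wolff, Lemma 1 in [12]). *There is a bounded Lipschitz function $\Phi(s,y)$ on $\mathbb R\times[0,\infty)$, $p$-harmonic for $y>0$ and $1$-periodic in $s$, such that $\Phi\to0$ as $y\to\infty$ and $\mu:=\int_0^1\Phi(s,0)\,ds\ne0$.*

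We normalize so that $|\Phi|\le1$ and $\mu>0$. A fine oscillation of this shape changes the mean of the boundary data while leaving the interior almost unchanged. Repeating this gives the following result, proved in Appendix A.

**Proposition 1** (Boundary flexibility). *Let $F\in L^\infty(\Omega)$, $\varphi,g\in C(\partial\Omega)$ and $K>\|\varphi-g\|_\infty$. There are $\varphi_n\in C(\partial\Omega)$ with $|\varphi_n-g|<K$ such that*
$$\varphi_n\to g\ \text{ in }L^2(\partial\Omega),\qquad H_F\varphi_n\to H_F\varphi\ \text{ in }C^1_{\rm loc}(\Omega).$$

Solutions need not be twice differentiable, so we also need to approximate them with a small strong residual. The proof is in Appendix B.

**Lemma 1** (Smooth approximation). *If $u=H_F\varphi$, there are $u_j\in C^\infty(\mathbb R^d)$ with $u_j\to u$ in $C(\overline\Omega)$ and in $C^1_{\rm loc}(\Omega)$, and $-\Delta_pu_j\to F$ in $L^2(\Omega)$.*

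## 4 Divergence for solving nonlinear PDEs

### 4.1 Random feature model

Let $\theta_i=(w_i,b_i)\sim\mathcal N(0,I_{d+1})$, $i\ge1$, be independent, and put $\sigma_\theta(x)=\tanh(w\cdot x+b)$. A network of width $m$ is
$$u_a=\frac1{\sqrt m}\sum_{i=1}^ma_i\sigma_{\theta_i},\qquad a\in\mathbb R^m .$$
The normalization matters only when weight decay is added.

**Lemma 2** (Density). *Almost surely, for every $v\in C^\infty(\mathbb R^d)$ and $\delta>0$ there are $a^m\in\mathbb R^m$ with $\sup_m\|a^m\|<\infty$ and $\|u_{a^m}-v\|_{C^2(\overline\Omega)}\le\delta$ for all large $m$.*

*Proof.* Finite sums $\sum_jc_j\sigma_{\theta_j^*}$ approximate $v$ in $C^2(\overline\Omega)$ [20]. Replace each $\sigma_{\theta^*_j}$ by the average of the $n_j$ sampled features whose parameters lie in a small rational ball containing $\theta_j^*$. The coefficients of this term have squared norm $mc_j^2/n_j$, which stays bounded by the law of large numbers. ∎

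### 4.2 Disappearance of the boundary penalty

**Theorem 2** (Relaxed loss). *Almost surely the following holds. Let $g\in L^2(\partial\Omega)$, and let $v\in C(\overline\Omega)\cap W^{1,p}_{\rm loc}(\Omega)$ satisfy $\Delta_pv\in L^\infty(\Omega)$. Then there are networks $u_m$ of width $m$ with*
$$u_m\to v\ \text{ in }C^1_{\rm loc}(\Omega),\qquad\mathcal Lu_m\to\mathcal Lv\ \text{ in }L^2(\Omega),\qquad u_m\to g\ \text{ in }L^2(\partial\Omega).$$
*Consequently,*
$$\min\Big\{\liminf_{m\to\infty}\mathcal J(u_m;f):\ u_m\to v\text{ in }C^1_{\rm loc}(\Omega)\Big\}=\|\mathcal Lv-f\|^2_{L^2(\Omega)} .$$
*If $g$ is bounded, the $u_m$ can be taken uniformly bounded on $\overline\Omega$. Then $u_m\to g$ in $L^r(\partial\Omega)$ for every $r<\infty$.*

*Proof.* Suppose first that $g$ is continuous. Apply Proposition 1 with $F=-\Delta_pv$ and $\varphi=v|_{\partial\Omega}$. The functions $H_F\varphi_n$ are uniformly bounded by (F1). Approximate them by Lemmas 1 and 2, and let $n=n(m)\to\infty$ slowly. This gives uniformly bounded networks with $u_m\to v$ in $C^1_{\rm loc}$, $\Delta_pu_m\to\Delta_pv$ in $L^2(\Omega)$ and $u_m\to g$ in $L^2(\partial\Omega)$. The lower-order terms converge by dominated convergence.

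A general $g$ is handled by continuous approximation, preserving any uniform bound, and a diagonal argument.

Finally, convergence in $C^1_{\rm loc}$ implies $\mathcal Lu_m\to\mathcal Lv$ in distributions. Weak lower semicontinuity of the $L^2$ norm gives the lower bound on $\liminf\mathcal J(u_m;f)$. ∎

For example, take $\mathcal L=-\Delta_p$ and $f=g=0$, so that the solution is $0$. There are uniformly bounded networks whose loss tends to zero and which converge to $1$ throughout $\Omega$.

**Remark 1** (Sharpness). The exponent $r=\infty$ does control the error. Let $f$ be bounded, $g$ continuous, $u$ smooth and $u^*=H_fg$. Test the two equations with $(\pm(u-u^*)-\delta)_+$, where $\delta>\|u-g\|_{L^\infty(\partial\Omega)}$. Monotonicity and Poincaré's inequality give
$$\|u-u^*\|_{L^p(\Omega)}\le C\big(\|\Delta_pu+f\|_{L^2(\Omega)}^{1/(p-1)}+\|u-g\|_{L^\infty(\partial\Omega)}\big).$$
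In particular, the cutoff ansatz in [2], which imposes the boundary condition exactly, is not affected.

From now on $\mathcal L=-\Delta_p$. A Baire category argument in the style of Banach and Steinhaus transfers Theorem 2 to minimizers.

**Corollary 1** (Unregularized minimizers). *Almost surely there is a dense $G_\delta$ set of data $(f,g)\in L^2(\Omega)\times L^2(\partial\Omega)$ for which any global minimizers $u_m$ of $\mathcal J$ at width $m$ satisfy $\limsup_m\|u_m\|_{L^p(B)}=\infty$ for every ball $B\subset\Omega$.*

*Proof.* Networks are analytic, so $\|\cdot\|_{L^p(B)}$ is a norm on those of width $m$. Minimizers exist because $\|\Delta_pu\|_2^{1/(p-1)}+\|u\|_{L^2(\partial\Omega)}$ is continuous, $1$-homogeneous and, by (F1), positive for $u\neq0$.

Fix a rational ball $B\Subset\Omega$ and $K\in\mathbb N$. The data for which every width has a minimizer with $\|u\|_{L^p(B)}\le K$ form a closed set. It suffices to show that this set has empty interior.

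Given $(f,g)$ with $f$ bounded, apply Theorem 2 to $v=H_f0+c$, with the constant $c$ chosen so that $\|v\|_{L^p(B)}>K$. The data $(\mathcal Lu_m,u_m|_{\partial\Omega})$ converge to $(f,g)$. By (F1), their only minimizer at width $m$ is $u_m$, so they eventually lie outside the set. ∎

### 4.3 Blow-up of regularized minimizers

Corollary 1 allows rough boundary data and arbitrarily large coefficients. We now fix $g$, for instance $g=0$, require $f$ to be continuous, and add weight decay:
$$\mathcal J_m(a;f)=\mathcal J(u_a;f)+\gamma_m\|a\|^2,\qquad \gamma_m\to0,\qquad\gamma_m\ge m^{-\beta}\ \text{ for some }\beta<1 .$$

**Definition 1** (Quasi-minimizers). A sequence $a^m\in\mathbb R^m$ is *quasi-minimizing* if, for some $K\geq1$ and all $m$,
$$\mathcal J_m(a^m;f)\le K\min_a\mathcal J_m(a;f).$$

Weight decay makes high frequencies expensive. Near a function with gradient of size $M$, however, $\Delta_p$ amplifies oscillations by $M^{p-2}$, so a steep network can fit an oscillating source cheaply. By Theorem 2, the boundary penalty does not prevent steepness. The next proposition, proved in Appendix C, makes this precise.

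**Proposition 2** (Only large networks are cheap). *For each ball $B\Subset\Omega$ there are a point $x_0\in B$, an infinite set $\mathcal M\subset\mathbb N$ and a bounded sequence $\psi_m\in C(\overline\Omega)$, all deterministic, with the following property. Let $f_0\in C(\overline\Omega)$ with $f_0(x_0)\ne0$, let $\epsilon>0$, and put $f_m=f_0+\epsilon\psi_m$. Then almost surely, as $m\to\infty$ in $\mathcal M$:*

*(a) $\min_a\mathcal J_m(a;f_m)\to0$;*

*(b) $\liminf_m\,\inf\{\mathcal J_m(a;f_m):\|u_a\|_{L^p(B)}\le K\}>0$ for every $K$.*

**Theorem 3** (Generic almost sure blow-up). *Fix $\Omega$, $p>2$, $\lambda$, $g$ and $(\gamma_m)$ as above. There is a deterministic dense $G_\delta$ set $\mathcal G\subset C(\overline\Omega)$ such that for each $f\in\mathcal G$, almost surely, every quasi-minimizing sequence satisfies*
$$\mathcal J(u_{a^m};f)\to0\qquad\text{and}\qquad\limsup_{m\to\infty}\|u_{a^m}\|_{L^p(B)}=\infty\quad\text{for every ball }B\subset\Omega .$$

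*Proof.* Theorem 2 with $v=H_f0$, Lemma 2 and $\gamma_m\to0$ give $\min\mathcal J_m(\cdot;f)\to0$ for every continuous $f$. This proves the first assertion.

Fix a rational ball $B\Subset\Omega$ and $K\in\mathbb N$. Let $\mathcal E_{m,K}(f)$ be the event that some $a\in\mathbb R^m$ satisfies
$$\mathcal J_m(a;f)\le K\min\mathcal J_m(\cdot;f),\qquad\|u_a\|_{L^p(B)}\le K .$$
Such an $a$ obeys $\gamma_m\|a\|^2\le K\mathcal J_m(0;f)$, and the minimum is continuous in $(f,\theta_1,\dots,\theta_m)$. The condition is therefore closed in these variables. By Fatou's lemma, $\mathbb P(\mathcal E_{m,K}(f))$ is upper semicontinuous in $f$. Hence
$$\mathcal F_{B,K}=\{f\in C(\overline\Omega):\ \mathbb P(\mathcal E_{m,K}(f))\ge1/K\text{ for all }m\}$$
is closed.

By Proposition 2, $\mathbb P(\mathcal E_{m,K}(f_0+\epsilon\psi_m))\to0$ along $\mathcal M$. The admissible $f_0$ are dense, $\epsilon$ is arbitrary and $(\psi_m)$ is bounded. So $\mathcal F_{B,K}$ has empty interior.

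Let $\mathcal G$ be the complement of the union of these countably many sets. For $f\in\mathcal G$, the event $\bigcap_m\mathcal E_{m,K}(f)$ has probability less than $1/K$. These events increase with $K$, so all of them are null. A quasi-minimizing sequence bounded in $L^p(B)$ would make one of them occur. ∎

**Remark 2.** For $g=0$ and continuous $f$, the boundary value problem has a unique solution, which depends continuously on $f$. For $p=2$ on a smooth domain, any sequence with vanishing loss converges to that solution [3, 4]. Theorem 3 does not contradict the fixed-width results of [2]. It shows that their bounds have no width-independent counterpart, even for the network values in an interior ball.

## 5 Conclusion

For the $p$-Laplacian with $p>2$, the boundary penalty makes every finite-width problem coercive but contributes nothing to the relaxed loss. With weight decay, the minimizers diverge for generic continuous sources. A supremum-norm penalty or exact boundary values restore error control.

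These results concern the population loss with Dirichlet data and a fixed penalty weight. Genericity is in the sense of Baire, and the blow-up occurs along a subsequence of widths, with no rate. We do not prove divergence for a particular smooth source, or that gradient descent from a standard initialization reaches a quasi-minimizer.

## Appendix A. Proof of Proposition 1

**Step 1: uniqueness in a half-space.** Let $U$ be bounded, uniformly continuous and $p$-harmonic in $\{z_d>0\}$, with boundary values $c\,\Phi(z_1,0)$. We claim that $U$ equals $\Psi(z):=c\,\Phi(z_1,z_d)$.

Let $Z$ be the supremum of the translates of $U$ by $\mathbb Z^{d-1}\times\{0\}$. It is bounded, uniformly continuous and periodic, with the same boundary values. It is a locally uniform limit of finite maxima of solutions, hence a weak subsolution. Rescaling (F2) gives $|\nabla Z|+|\nabla\Psi|\le C/z_d$.

On $\mathbb T^{d-1}\times(0,\infty)$, test with $(Z-\Psi-\delta)_+\eta(z_d)$, where $\delta>0$ and $\eta$ falls linearly from $1$ to $0$ on $[T,2T]$. This function has compact support, and we obtain
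$$\int_{\{Z-\Psi>\delta,\ z_d<T\}}\big(|\nabla Z|^{p-2}\nabla Z-|\nabla\Psi|^{p-2}\nabla\Psi\big)\cdot\nabla(Z-\Psi)\le CT^{1-p}.$$
Let $T\to\infty$. By strict monotonicity $(Z-\Psi-\delta)_+$ is constant, hence zero. Thus $U\le\Psi$. The same argument for $-U$ proves the claim.

**Step 2: one layer does not affect the interior.** Let $\nu$ be the almost everywhere defined unit normal. Choose a unit vector $e$ such that $\nu\ne\pm e$ almost everywhere. By the theorems of Rademacher and Egorov, there are compact sets $\Sigma\subset\partial\Omega$, with complement of arbitrarily small measure, such that:

- the tangential part of $e$ has length at least some $c_0>0$ on $\Sigma$;
- $|(x-y)\cdot\nu(y)|\le r\,\omega(r)$ whenever $y\in\Sigma$, $x\in\partial\Omega$ and $|x-y|\le r$, where $\omega$ is nondecreasing and $\omega(0+)=0$.

Choose $r_n\to0$ with $nr_n\to\infty$ and $nr_n\omega(2r_n)\to0$. Put $\zeta_n=(1-\operatorname{dist}(\cdot,\Sigma)/r_n)_+$. For $\psi,t\in C(\partial\Omega)$, define
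$$\psi_n(x)=\psi(x)+t(x)\,\zeta_n(x)\,\Phi(ne\cdot x,0).\tag{1}$$
We claim that $H_F\psi_n\to H_F\psi$ locally uniformly.

Fix $T>0$. Take any $x_n\in\Omega$ at distance $T/n$ from $\partial\Omega$, with nearest boundary points $y_n$, and set
$$U_n(z)=(H_F\psi_n)(y_n+z/n)-\psi(y_n).$$
These functions are uniformly bounded, have right-hand sides $O(n^{-p})$, and have equicontinuous boundary values. Along a subsequence, their domains converge to a Lipschitz epigraph. By (F2), we may assume that $U_n$ converges to a bounded, uniformly continuous $p$-harmonic function $U$, and that one of two cases holds.

*Case 1: $\zeta_n(y_n)=0$ for all $n$.* Since $nr_n\to\infty$, $U$ vanishes on the boundary. By (F2), the dilates $U(j\,\cdot)$, $j\in\mathbb N$, are equicontinuous at $0$. This forces $U=0$.

*Case 2: $\operatorname{dist}(y_n,\Sigma)<r_n$ for all $n$.* By the choice of $r_n$, the limit domain is a half-space. The boundary values are $c\,\Phi(s+e'\cdot z,0)$, where $|c|\le\|t\|_\infty$ and $e'$ is a tangent vector with $|e'|\ge c_0$. Step 1, after a similarity, identifies $U$.

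In both cases, $|U|\le\|t\|_\infty\sup_{y\ge c_0T}|\Phi|$ at distance $T$ from the boundary. Also $(H_F\psi)(x_n)-\psi(y_n)\to0$. Therefore
$$\limsup_n\max_{\operatorname{dist}(x,\partial\Omega)=T/n}|H_F\psi_n-H_F\psi|\le\|t\|_\infty\sup_{y\ge c_0T}|\Phi| .$$
By comparison, the same bound holds where the distance exceeds $T/n$. Letting $T\to\infty$ proves the claim.

**Step 3: one layer reduces the boundary error.** For $|y|<1$ and $0<\tau\le1/4$, put
$$W(y)=\frac{y^2}{1-y^2},\qquad \Theta(y)=-\tau y(1-y^2).$$
Then $|\Theta(y)|\le(1-|y|)/2$, $W'\Theta=-2\tau W$ and $|W''(y)|\le C(1-|y|)^{-3}$. For a small fixed $\tau$, Taylor's formula gives
$$\int_0^1W\big(y+\Theta(y)\Phi(s,0)\big)\,ds\le(1-2\mu\tau+C\tau^2)W(y)\le(1-\mu\tau)W(y).\tag{2}$$

Fix a compact set $\Omega'\subset\Omega$ and $\delta>0$. Define
$$\mathcal S=\Big\{\psi\in C(\partial\Omega):|\psi-g|<K,\ \max_{\Omega'}|H_F\psi-H_F\varphi|<\delta\Big\},\qquad I(\psi)=\int_{\partial\Omega}W\Big(\frac{\psi-g}K\Big)\,dS .$$
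The set $\mathcal S$ contains $\varphi$. Given $\psi\in\mathcal S$, use (1) with $t=K\Theta((\psi-g)/K)$. By Step 2, $\psi_n\in\mathcal S$ for large $n$.

By the coarea formula, the image of $dS|_\Sigma$ under $x\mapsto e\cdot x$ is absolutely continuous. The Riemann–Lebesgue lemma therefore gives
$$\int_\Sigma G\big(x,\Phi(ne\cdot x,0)\big)\,dS\to\int_\Sigma\int_0^1G\big(x,\Phi(s,0)\big)\,ds\,dS ,$$
first for products $G$, and then for all continuous $G$ by uniform approximation. Off $\Sigma$ we have $\zeta_n\to0$. Thus (2) yields
$$\lim_nI(\psi_n)\le I(\psi)-\mu\tau\int_\Sigma W\Big(\frac{\psi-g}K\Big)\,dS .$$
Taking $\Sigma$ of nearly full measure gives $\inf_{\mathcal S}I\le(1-\mu\tau)\inf_{\mathcal S}I$. Hence $\inf_{\mathcal S}I=0$.

Since $W(y)\ge y^2$, exhausting $\Omega$ and letting $\delta\to0$ produces the required $\varphi_n$. By (F2), the locally uniform convergence holds in $C^1_{\rm loc}$. ∎

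## Appendix B. Proof of Lemma 1

The $1/j$-neighborhoods $\Omega_j$ of $\Omega$ are uniformly Lipschitz for large $j$. Extend $\varphi$ continuously to $\mathbb R^d$, and choose uniformly bounded smooth $F_j\to F$ in $L^2(\Omega)$. Let $v_j$ solve $-\Delta_pv_j=F_j$ in $\Omega_j$ with boundary values $\varphi$. By (F2) and uniqueness, $v_j\to u$ in $C(\overline\Omega)$ and in $C^1_{\rm loc}(\Omega)$. It suffices to approximate each $v_j$.

Choose a smooth open set $G$ with $\overline\Omega\subset G\Subset\Omega_j$. Let $v^\varepsilon$ minimize
$$\int_G\tfrac1p(\varepsilon^2+|\nabla v|^2)^{p/2}-F_jv\qquad\text{over }v_j+W^{1,p}_0(G).$$
Then $v^\varepsilon$ is smooth in $G$ and solves $-\mathsf A_\varepsilon(\nabla v^\varepsilon):D^2v^\varepsilon=F_j$, where $\mathsf A_\varepsilon$ is the Hessian of $\frac1p(\varepsilon^2+|\xi|^2)^{p/2}$. Strict convexity and (F2) give $v^\varepsilon\to v_j$ in $C^1_{\rm loc}(G)$.

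Differentiate the equation and test with $\zeta^2\partial_iv^\varepsilon$, where $\zeta\in C_c^\infty(G)$ equals $1$ on $\Omega$. The local gradient bound gives
$$\int_\Omega(\varepsilon^2+|\nabla v^\varepsilon|^2)^{(p-2)/2}|D^2v^\varepsilon|^2\le C_j .$$
We have $|\mathsf A_\varepsilon-\mathsf A|(\xi)\le C(\varepsilon^2+|\xi|^2)^{(p-2)/2}$. Since $p>2$, we also have $\mathsf A_\varepsilon\to\mathsf A$ uniformly on bounded sets. Hence
$$\|\Delta_pv^\varepsilon+F_j\|^2_{L^2(\Omega)}\le CC_j\sup_\Omega|\mathsf A_\varepsilon-\mathsf A|(\nabla v^\varepsilon)\to0 .$$
The functions $\zeta v^\varepsilon$ give the required approximation. ∎

## Appendix C. Proof of Proposition 2

We build wave packets at the frequency where weight decay begins to dominate, and show that no network produces them much more cheaply. Steps 1 and 2 use ridgelet-type representations [21] and sampling of the feature covariance [22]. The packets must be concentrated near hyperplanes through the origin, where the Gaussian law of the bias costs only a constant factor.

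**Geometry.** Choose $x_0\in B\setminus\{0\}$. The feature law is rotation invariant, so we may assume $x_0=|x_0|e_2$. Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$ and $x_0=(0,y_0)$.

Choose $\rho\le\min(1,|x_0|/16)$ so that $B'=B(x_0,4\rho)$ satisfies $2B'\subset B$. Let $Y=B(y_0,\rho)\subset\mathbb R^{d-1}$. Fix $\chi\in C_c^\infty(2Y)$ with $0\le\chi\le1$ and $\chi=1$ on $Y$, and write $\chi(y)=\int\tilde\chi(\xi)e^{i\xi\cdot y}d\xi$.

Let $O_\vartheta$ be the rotation by $\vartheta$ in the $(x_1,x_2)$-plane. Fix a small $\vartheta_0>0$ such that, for $|\vartheta|\le\vartheta_0$,
$$O_\vartheta([-\rho,\rho]\times2Y)\subset B',\qquad\partial_\vartheta(O_\vartheta e_1\cdot x)\ge|x_0|/2\quad(x\in B').$$

**Scales.** Put $R_t=(\pi t)^{1/3}$ and $\Gamma(t)=t^4R_t^{1-2d}e^{-3R_t^2/2}$. For large $m$, define $k=k_m\to\infty$ by $\Gamma(k)=\gamma_m$, and let $R=R_k$. Then $R^2=O(\log m)$, so
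$$R^C/(m\gamma_m)\to0\quad\text{for every }C.\tag{3}$$

Fix $\kappa\ge1$ with $(p-1)\sqrt{2\pi}\sum_{n\ne0}e^{-\kappa^2n^2/4}\le0.1$. Let $j$ range over the integers for which $\vartheta_j=2\kappa j/(|x_0|R)$ lies in $[-\vartheta_0,\vartheta_0]$. There are $O(R)$ of them. Write $O_j=O_{\vartheta_j}$, $\nu_j=O_je_1$ and $(s_j,y_j)=O_j^{-1}x$. On $B'$,
$$|s_j-s_{j'}|\ge\kappa|j-j'|/R,\qquad\text{and hence}\qquad\sum_je^{-R^2s_j^2/2}\le C.\tag{4}$$

**Step 1: wave packets.** For $\tau>0$, put
$$N_\tau(b)=\frac{ie^{\pi^2/8}}{\sqrt{2\pi}}\,e^{\pi\tau/2}e^{-i(\tau+\pi/2)b}.$$
Shift the Gaussian integral in $b$ to $\operatorname{Im}b=-\pi$. The only pole crossed is $b=-s-i\pi/2$, and $\tanh$ has period $i\pi$. The residue theorem gives
$$\mathbb E_b[N_\tau(b)\tanh(s+b)]=e^{i\tau s-s^2/2}+O(e^{-\pi\tau/2})\quad\text{in }C^2(\mathbb R).$$

Let $\mathsf g$ be the standard Gaussian density on $\mathbb R^d$. For $w=r(1,\xi/k)$ with $R\le r\le R+1$ and $|\xi|\le R$, define
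$$\mathsf a^0(w,b)=k^{-2}(k/r)^{d-1}\mathsf g(w)^{-1}\operatorname{Re}\big[\tilde\chi(\xi)N_{k/r}(b)\big],$$
and set $\mathsf a^0=0$ elsewhere. Since $dw=(r/k)^{d-1}dr\,d\xi$, the function $\phi^0=\mathbb E[\mathsf a^0(\theta)\sigma_\theta]$ equals
$$k^{-2}\operatorname{Re}\int_R^{R+1}\!\!\int_{|\xi|\le R}\tilde\chi(\xi)\,e^{i(ks+\xi\cdot y)}e^{-r^2(s+\xi\cdot y/k)^2/2}\,d\xi\,dr$$
up to an error $O(e^{-cR^2})$ in $C^2$. Put $E(s)=\int_R^{R+1}e^{-r^2s^2/2}dr$. The rapid decay of $\tilde\chi$ gives, on bounded sets,
$$|\phi^0|+|\nabla\phi^0|\le C/k,\qquad D^2\phi^0=-\cos(ks)E(s)\chi(y)\,e_1\otimes e_1+O(R/k).$$

Now define
$$\mathsf a(w,b)=\sum_j\mathsf a^0(O_j^{-1}w,b),\qquad\phi_m=\mathbb E[\mathsf a(\theta)\sigma_\theta]=\sum_j\phi^0\circ O_j^{-1},\qquad\psi_m=-\mathsf A(e_1):D^2\phi_m .$$
Then $\phi_m\to0$ in $C^1(\overline\Omega)$. By (4), $D^2\phi_m$ is bounded on $B'$. It tends to zero uniformly on $\overline\Omega\setminus B'$, where each $j$ has $\chi(y_j)=0$ or $|s_j|>\rho$. Thus $\psi_m$ is bounded and tends to zero in distributions. Moreover,
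$$\psi_m=\sum_jc_j\cos(ks_j)E(s_j)\chi(y_j)+O(1/R),\qquad c_j=\nu_j\cdot\mathsf A(e_1)\nu_j\in[1,p-1].\tag{5}$$

The summands of $\mathsf a$ have disjoint supports, since they lie in cones of aperture $O(R^{-2})$ about the $\nu_j$. On the support of $\mathsf a^0$ we have $|w|^2=r^2+O(1)$ and $r^2/2+\pi k/r=3R^2/2+O(1)$. Therefore
$$\mathbb E\,\mathsf a^2\le CR\cdot k^{-4}R^{2d-2}e^{3R^2/2}=C/\gamma_m,\qquad\sup\mathsf a^2\le R^Ce^{2R^2+CR}\le C/\gamma_m^2 .$$

Put $\hat a_i=m^{-1/2}\mathsf a(\theta_i)$ for $i\le m$. Then $\gamma_m\|\hat a\|^2$ has bounded mean and variance at most $C/(m\gamma_m)$. Sobolev embedding on a ball containing $\overline\Omega$ gives $\mathbb E\|u_{\hat a}-\phi_m\|^2_{C^2(\overline\Omega)}\le R^C/(m\gamma_m)$. By (3), with probability tending to one,
$$\gamma_m\|\hat a\|^2\le C,\qquad\|u_{\hat a}-\phi_m\|_{C^2(\overline\Omega)}\le1/R.\tag{6}$$

**Step 2: a matching bound for all networks.** For an integer $L\ge1/\rho$, put
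$$\ell(s)=R^{1/2}\cos(ks)e^{-L^2R^2s^2},\qquad P_jF(y)=\int_{|s|<1/L}F(O_j(s,y))\,\ell(s)\,ds\quad(y\in Y).$$
Constants in this step may depend on $L$. We claim that, with probability tending to one,
$$\sum_j\|P_jD^2u_a\|^2_{L^2(Y)}\le C\gamma_m\|a\|^2\quad\text{for all }a\in\mathbb R^m.\tag{7}$$

Let $X_\theta=(P_jD^2\sigma_\theta)_j\in\bigoplus_jL^2(Y;\mathbb R^{d\times d})$. The left side of (7) is at most $\|a\|^2\,\|\frac1m\sum_iX_{\theta_i}\otimes X_{\theta_i}\|_{\rm op}$. It suffices to prove
$$\|\mathbb E[X_\theta\otimes X_\theta]\|_{\rm op}\le C\gamma_m,\qquad\mathbb E\|X_\theta\|^4\le R^C\gamma_m.\tag{8}$$
Indeed, the empirical operator then has mean square Hilbert–Schmidt error at most $R^C\gamma_m/m=o(\gamma_m^2)$.

In proving (8) we may integrate over all $s\in\mathbb R$. This changes $X_\theta$ by at most $R^C|w|^2e^{-R^2}$, whose second and fourth moments are $o(\gamma_m)$.

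*Fourth moment.* By rotation, consider $j=0$. Write $\cos(ks)=\operatorname{Re}e^{iks}$ and shift the integral to $\operatorname{Im}s=\min\{\pi/(4|w_1|),\,2/R\}$, where $w_1$ is the first coordinate of $w$. Since $\tanh''$ is bounded on $|\operatorname{Im}z|\le\pi/4$,
$$|P_0D^2\sigma_\theta|^4\le C|w|^8\big(e^{-R^3/|w_1|}+e^{-8R^2/\pi}\big).$$
For $|w_1|\le2R$ use $R^3/|w_1|+w_1^2/2\ge3R^2/2$. For $|w_1|>2R$ use the Gaussian tail. The expectation is at most $R^Ce^{-3R^2/2}$. There are $O(R)$ indices $j$, so the second bound in (8) follows.

*Second moment.* Take $\chi_j\in L^2(Y)$, extended by zero, with $\sum_j\|\chi_j\|^2=1$. Put $\Lambda(x)=\sum_j\ell(s_j)\chi_j(y_j)$. The Fourier transform of $\tanh''$ has modulus $\pi\tau^2/|\sinh(\pi\tau/2)|$. Bound the density of $b$ by a constant, apply Plancherel's theorem in $b$, and substitute $\xi=\tau w$. This gives
$$\mathbb E\Big|\int\Lambda\,D^2\sigma_\theta\,dx\Big|^2\le C\int_{\mathbb R^d}|\hat\Lambda(\xi)|^2Q(|\xi|)\,d\xi,\qquad Q(t)=t^4\int_0^\infty\frac{e^{-t^2/(2\tau^2)}}{\tau^d\sinh^2(\pi\tau/2)}\,d\tau .\tag{9}$$
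We must bound the right side by $C\gamma_m$.

For $t\le1$ we have $Q(t)\le Ct^{3-d}$. For $t\ge1$, use $\sinh^{-2}(\pi\tau/2)\le C(1+\tau^{-2})e^{-\pi\tau}$ and substitute $\tau=R_t^2z/\pi$. The exponent becomes $-R_t^2\big(z+\frac1{2z^2}\big)$, and Laplace's method at $z=1$ gives $Q(t)\le C\Gamma(t)$.

Put $\delta_j=\big||\xi\cdot\nu_j|-k\big|/R$. Then
$$|\hat\ell(\xi\cdot\nu_j)|^2\le CR^{-1}e^{-\delta_j^2/(2L^2)}.\tag{10}$$
So the region $|\xi|\le1$ contributes $O(e^{-cR^4})$ to (9). For $|\xi|\ge1$ we claim that, for a suitable $C_1$,
$$\Gamma(|\xi|)\sum_je^{-C_1\delta_j}\le C\gamma_m.\tag{11}$$

Note that $|(\log\Gamma)'(t)|\le Ct^{-1/3}$ for $t\ge1$, and $(\log\Gamma)'(t)\le-ct^{-1/3}$ for large $t$. With $\delta=\big||\xi|-k\big|/R$, it follows that
$$\frac{\Gamma(|\xi|)}{\gamma_m}\le\begin{cases}e^{C_0\delta},&1\le|\xi|\le k,\\ e^{-c\delta},&k\le|\xi|\le2k,\\ e^{-ck/R},&|\xi|\ge2k.\end{cases}$$
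In the third range, (11) holds because there are $O(R)$ terms. In the first range, $\delta\le\delta_j$. So with $C_1=C_0+2c$, the $j$-th term of (11) is at most $\gamma_me^{-c(\delta+\delta_j)}$ in both remaining ranges. Finally,
$$\delta+\delta_j\ge\frac kR\Big(1-\frac{|\xi\cdot\nu_j|}{|\xi|}\Big)=\frac{R^2}{2\pi}\min_\pm\Big|\nu_j\pm\frac\xi{|\xi|}\Big|^2 ,$$
and the $\nu_j$ are $c/R$-separated. Summing over $j$ proves (11).

By Cauchy–Schwarz and (11), the region $|\xi|\geq1$ contributes to (9) at most
$$C\gamma_m\sum_j\|\chi_j\|^2\int_{\mathbb R}e^{C_1||\zeta|-k|/R}\,|\hat\ell(\zeta)|^2\,d\zeta ,$$
which is at most $C\gamma_m$ by (10). This proves (8), and hence (7).

By Borel–Cantelli and a diagonal choice, there is a deterministic infinite set $\mathcal M$ such that, almost surely and for every $L$, (6) and (7) hold for all large $m\in\mathcal M$. We fix such a realization for which Lemma 2 and Theorem 2 also hold.

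**Step 3: proof of (a).** By homogeneity, $M^{-1}H_{f_0}(Mx_1)=H_{M^{1-p}f_0}(x_1)$. By (F1) and (F2), this converges to $x_1$ in $C^1_{\rm loc}$ as $M\to\infty$.

Given $0<\delta<1/2$, take $M$ large, with $M^{2-p}\le\delta$. Apply Theorem 2 to $H_{f_0}(Mx_1)$, and then apply Lemma 2 to one of the resulting networks. We obtain networks $v_m$, with bounded coefficient norms and bounded $C^2(\overline\Omega)$ norms, such that for large $m$,
$$\mathcal J(v_m;f_0)\le\delta^2,\qquad|\nabla v_m/M-e_1|\le\delta\ \text{ on }B'.$$

Consider $u=v_m+\epsilon M^{2-p}u_{\hat a}$. By Step 1, uniformly on $\overline\Omega$,
$$\Delta_pu=\Delta_pv_m+\epsilon\,\mathsf A(\nabla v_m/M):D^2\phi_m+o(1)=\Delta_pv_m-\epsilon\psi_m+O(\delta)+o(1).$$
The boundary values of $u$ and $v_m$ differ by $o(1)$. By (6), the weight decay term of $u$ is at most $C\epsilon^2\delta^2+o(1)$. Thus
$$\limsup_{m\in\mathcal M}\,\min_a\mathcal J_m(a;f_m)\le C\delta^2,$$
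with $C$ independent of $\delta$. This proves (a).

**Step 4: proof of (b).** Suppose that, along a subsequence of $\mathcal M$, networks $u_m=u_{a^m}$ satisfy $\|u_m\|_{L^p(B)}\le K$ and $\mathcal J_m(a^m;f_m)\to0$.

By (F3), the fluxes $V_m=|\nabla u_m|^{p-2}\nabla u_m$ are bounded in $H^1(B')$. Passing to a subsequence, $V_m\to V$ in $L^2(B')$, and $-\operatorname{div}V=f_0$. Since $f_0(x_0)\ne0$, $V$ does not vanish almost everywhere in any neighborhood of $x_0$.

*Locating nondegenerate gradients.* The maps $\vartheta\mapsto V_m(O_\vartheta(0,\cdot))$ are bounded in $H^1((-\vartheta_0,\vartheta_0);L^2(Y))$, hence equicontinuous. They converge in $L^2$, and therefore uniformly, to a continuous map that is not identically zero. So there are an interval $I$ and $\eta,c_0>0$ such that
$$\big|\{y\in Y:|V_m(O_\vartheta(0,y))|\ge\eta\}\big|\ge2c_0$$
for all $\vartheta\in I$ and all large $m$. After decreasing $\eta$, Chebyshev's inequality shows that the sets
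$$G_j=\Big\{y\in Y:\ \eta\le|V_m(O_j(0,y))|\le\eta^{-1},\quad\int_{-\rho}^\rho|DV_m(O_j(s,y))|^2\,ds\le\eta^{-2}\Big\}$$
have measure at least $c_0$ whenever $\vartheta_j\in I$. Hence
$$\sum_j|G_j|\ge cR.\tag{12}$$

*The network cannot produce the oscillation.* Fix an integer $L\ge\max(1/\rho,4\eta^{-4})$. Let $y\in G_j$, and consider the segment $O_j(s,y)$, $|s|<1/L$. Along it, $V_m$ differs from its value at $s=0$ by at most $|s|^{1/2}/\eta\le\eta/2$.

Away from zero, $\mathsf A(\nabla u_m)$ is an invertible matrix depending smoothly on $V_m$, and $DV_m=\mathsf A(\nabla u_m)D^2u_m$. So along the segment $|D^2u_m|\le C|DV_m|$, and $\mathsf A(\nabla u_m)$ differs from its value at $s=0$ by at most $C|s|^{1/2}$. Freezing this coefficient gives
$$|P_j\Delta_pu_m(y)|\le C|P_jD^2u_m(y)|+C\int_{|s|<1/L}|s|^{1/2}\,|DV_m(O_j(s,y))|\,|\ell(s)|\,ds .$$
By Cauchy–Schwarz, the square of the last integral is at most $CR^{-1}\int_{-\rho}^{\rho}|DV_m|^2e^{-R^2s^2}ds$. In the same way, (4) gives $\sum_j\|P_jF\|^2_{L^2(Y)}\le C\|F\|^2_{L^2(B')}$ for any $F$. Combining these bounds with (4) and (7),
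$$\sum_j\int_{G_j}|P_jf_m|^2\le C\Big(\|\Delta_pu_m+f_m\|^2_{L^2(\Omega)}+\gamma_m\|a^m\|^2+R^{-1}\|DV_m\|^2_{L^2(B')}\Big)\to0.\tag{13}$$

*The source contains the oscillation.* We estimate $P_jf_m$ on $Y$ using (5). The $j$-th term of (5) contributes
$$c_jR^{-1/2}\Big(\tfrac12\sqrt{\pi/(L^2+1/2)}+o(1)\Big)\ge0.7\,R^{-1/2}/L .$$
For $j'=j+n$ with $n\ne0$, (4) gives $E(s_{j'})e^{-L^2R^2s_j^2}\le e^{-\kappa^2n^2/4}e^{-L^2R^2s_j^2/2}$. By the choice of $\kappa$, these terms together contribute at most $0.1\,R^{-1/2}/L$ in absolute value.

The remainder in (5) contributes $O(R^{-3/2})$. Also $P_jf_0=o(R^{-1/2})$ uniformly, because $f_0$ is uniformly continuous, $\ell$ concentrates at $s=0$ with $\|\ell\|_1=O(R^{-1/2})$, and $\int_{|s|<1/L}\ell$ is exponentially small.

Thus $P_jf_m\ge\epsilon R^{-1/2}/(2L)$ on $Y$ for all $j$ and all large $m$. By (12), the left side of (13) is bounded away from zero. This contradiction proves (b). ∎
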